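# Teaching with Random Solutions and with Answer Books

Claude

*Autonomous unpublished manuscript*

*"All roads lead to Rome."* (proverb)

**Abstract**

An instance of a problem may have many solutions, and a teacher must decide which to show. Suppose that each instance has $k$ candidate solutions. We prove that one random solution per example suffices to learn every class that can be learned from complete lists of solutions. No fixed choice can replace the random one. There is an easily learned class for which a deterministic teacher needs messages of $k-O(\log k)$ bits, even if it is designed together with the learner, and for which $o(k)$ bits leave error $1-o(1)$. We also find the exact worst-case limiting error of every rule for choosing solutions, and we characterize the rules that let a learner select a good solver from a given finite class.

## 1. Introduction

Shinohara and Miyano [SM89] asked what a learner should be taught in order to become able to solve a problem. Their examples are instances paired with solutions. Unlike Natarajan [Nat89], they allowed these solutions to be non-optimal. This gives a teacher a choice that does not exist in concept learning, namely which solution to show. The choice plays no part in their sample bound, because their learner is assumed to find a solver that succeeds on the sample. It becomes decisive when the learner cannot test its own answers.

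Learners without such a test have been studied recently. Joshi et al. [JLB+25] learn from arbitrary correct solutions when the goal function belongs to a finite class. Pour et al. [PMB26] compare kinds of feedback in the online setting. Hanneke et al. [HMP+26] do so in the PAC setting, and characterize learnability from complete solution sets. These works treat the demonstrator as part of the environment.

We ask what the best demonstrator can achieve. Our teacher knows the problem and may agree on any code with the learner. It sees one instance at a time and does not know the instance distribution. With $k$ candidate solutions per instance, the results are as follows.

1. One random solution, drawn uniformly or found by random search, preserves the learnability of every class (Theorem 1).
2. A deterministic teacher, which we call an *answer book*, needs at least $\binom{k}{\lfloor k/2\rfloor}$ different messages on a certain class. On this class every teacher needs $k$ messages, and a teacher who shows one solution needs $\Omega(1/\varepsilon^2)$ examples when $k\ge4$ (Theorem 5). Thus a random solution is optimal in message size and, up to logarithms, in its dependence on $\varepsilon$.
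3. The limiting error of any rule for choosing solutions is given by a finite-dimensional formula (Theorem 2). For $k\geq4$ it is positive for almost every rule, including "show the shortest solution" and "show the shorter of two random solutions". Selection from a given class of solvers is always possible exactly when the rule has a linear score (Theorem 3).

The second item is our main result. It rests on a locality theorem (Theorem 4): on a suitable class, no teacher gains anything from knowing more than the solution set of the current instance.

The closest lower bound known to us is that of Alon et al. [AHHM21] on partial concepts. In our terms, it gives a class with $k=2$ for which the answers of no answer book can be predicted. This does not prevent the learner from being correct, and for $k=2$ an answer book in fact always suffices (Remark 1). That a noisy demonstrator can reveal more than an optimal one was observed for reward inference in [CCD21]. We credit borrowed techniques where they are used.

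Sections 2 and 3 contain the definitions. Section 4 bounds the sample size for random solutions. Section 5 analyzes arbitrary rules, and Section 6 treats arbitrary teachers.

## 2. Preliminary

In [SM89], a solution is a sequence of operations that takes an instance to a goal. We assume that each instance has $k\ge2$ candidates, for example all sequences up to some length. We number them by $[k]=\{1,\dots,k\}$ and call them *answers*.

**Definition 1.** Let $X$ be a countably infinite set of *instances*, and let $\mathcal S$ be the family of nonempty subsets of $[k]$. A *problem* is a map $D:X\to\mathcal S$, where $D(x)$ is the set of *solutions* of $x$. A *solver* is a map $K:X\to[k]$. Its *error* under a distribution $P$ on $X$ is
$$\mathrm{err}(K)=P\bigl(K(x)\notin D(x)\bigr).$$

For a finite set $M$, let $\Delta(M)\subset\mathbb R^M$ be the set of distributions on $M$, and let $e_y$ be the point mass at $y$. Entropies are in natural units. Besides the minimax theorem and the Chernoff–Hoeffding bounds, we use these standard facts.

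- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- If $U_1,\dots,U_n$ are independent, then $\sum_i I(U_i;Y)\le I(U_1,\dots,U_n;Y)$.
- Gordan's theorem: if no nontrivial nonnegative combination of finitely many vectors is zero, then some linear functional is positive on all of them.
- Ramsey's theorem: given $L,r,w$, if $N$ is large enough, then every $r$-coloring of the $L$-subsets of $[N]$ is constant on the $L$-subsets of some $w$-element set.

## 3. Teacher and Learner

**Definition 2.** A *teacher* $T$ for a class $\mathcal D$ of problems has a finite set $M$ of *messages*. It assigns a distribution $T(D,x)\in\Delta(M)$ to each $D\in\mathcal D$ and $x\in X$. An *example* is a pair $\langle x,y\rangle$ with $x\sim P$ and $y\sim T(D,x)$.

1. $T$ is an *answer book* if every $T(D,x)$ is a point mass.
2. $T$ *shows one solution* if $M=[k]$ and $T(D,x)$ is supported on $D(x)$.
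3. The *complete teacher* sends the set $D(x)$ itself.

A teacher who shows one solution produces an associated distribution of $P$ in the sense of [SM89].

**Definition 3.** A *rule* is a family $\kappa=(\kappa_S)_{S\in\mathcal S}$ of distributions on $M$. We identify it with the teacher $T(D,x)=\kappa_{D(x)}$. It is *deterministic* if every $\kappa_S$ is a point mass.

**Definition 4.** A *learner* is a possibly randomized map from finite sequences in $X\times M$ to solvers. For $m$ independent examples, put
$$R_m(\mathcal D,T)=\inf_{\text{learner}}\ \sup_{D\in\mathcal D,\ P}\ \mathbb E[\mathrm{err}],\qquad R_\infty(\mathcal D,T)=\lim_{m\to\infty}R_m(\mathcal D,T).$$
We say that $\mathcal D$ is *learnable from* $T$ if $R_\infty(\mathcal D,T)=0$. It is *set-learnable* if it is learnable from the complete teacher.

The learner may depend on $\mathcal D$ and $T$. Our lower bounds therefore need no assumption against collusion.

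## 4. Sample Size

**Definition 5.** A *score* for a rule $\kappa$ is a function $A:[k]\times M\to[0,1]$ such that, for every $S\in\mathcal S$, the answers maximizing
$$A(a,\kappa_S)=\sum_y\kappa_S(y)A(a,y)$$
are exactly the members of $S$. Its *margin* $\gamma$ is the least value of $A(a,\kappa_S)-A(b,\kappa_S)$ over all $S$, $a\in S$ and $b\notin S$.

This is elicitation in the sense of [LS09]. Any real-valued function with the stated property can be rescaled into $[0,1]$.

The *uniform rule* shows a uniformly random solution. It has the score $A(a,y)=\mathbf 1[a=y]$, with margin at least $1/k$. This observation is familiar from multilabel classification [MRRK19]. The Markov chain choice rules of [BGG16] give further examples.

**Proposition 1.** *Run an irreducible Markov chain on $[k]$ from an initial distribution $\nu$ of full support, and show the first solution visited. This rule has a score.*

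*Proof.* Let $\tau_a$ and $\tau_S$ be the hitting times of $a$ and $S$, counting time $0$. Put $A(a,y)=\mathbb E_\nu\tau_a-\mathbb E_y\tau_a$. Let $\tau'$ be the first visit to $a$ at or after $\tau_S$. The strong Markov property gives
$$A(a,\kappa_S)=\mathbb E_\nu\tau_S-\mathbb E_\nu(\tau'-\tau_a).$$
Always $\tau'\ge\tau_a$, with equality if $a\in S$. If $a\notin S$, the inequality is strict whenever the chain starts at $a$. □

Independent trials are a special case. Thus a teacher may favor short solutions by any fixed positive weights.

The next lemma combines compression by voting [DMY16] with the enumeration of all labelings of a sample [HKLM22].

**Lemma 1.** *Suppose that $R_{m_0}<1/(4k^2)$ for $\mathcal D$ and the complete teacher, where $m_0\geq1$. Let $m\geq2$ and $s=m_0\lceil3k\ln m\rceil$, and assume $m\ge2s$. From $m$ random instances alone, one can construct a set $\mathcal F$ of at most $(2^km)^s$ solvers which, with probability at least $1-1/m$, contains a solver of error at most $4s\ln m/m$.*

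*Proof.* Take a learner with expected error below $1/(4k^2)$. Replace its answer at each instance by its most likely answer given the sample. This yields a deterministic learner with expected error at most $1/(4k)$.

Let $t=\lceil3k\ln m\rceil$. Choose $t$ sequences of $m_0$ sample instances, label them by arbitrary members of $\mathcal S$, run the learner on each, and take the plurality vote. Let $\mathcal F$ consist of all solvers obtained in this way.

Now use the true labels. For every distribution on the sample, some sequence produces a solver of error at most $1/(4k)$. By the minimax theorem, some distribution on sequences fails at each sample instance with probability at most $1/(4k)$. Among $t$ independent draws from it, at least $t/k$ fail at a given instance with probability at most $(e/4)^{t/k}<1/m$. The plurality answer receives at least $t/k$ votes. Hence some choice of $s$ sample positions gives a vote that succeeds on the whole sample.

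For fixed positions, the vote is independent of the remaining instances, of which there are at least $m/2$. Put $\eta=4s\ln m/m$. The probability that some vote with true labels has error above $\eta$ and succeeds on the sample is at most $m^se^{-\eta m/2}\le1/m$. □

**Theorem 1.** *Let $\kappa$ have a score $A$ of margin $\gamma$.*

*(1) Let $\mathcal K$ be a finite class containing a solver of error $0$. For $m\ge2(\gamma\varepsilon)^{-2}\ln(|\mathcal K|/\delta)$, a member of $\mathcal K$ maximizing $\sum_iA(K(x_i),y_i)$ has error at most $\varepsilon$ with probability at least $1-\delta$.*

*(2) Every set-learnable class $\mathcal D$ is learnable from $\kappa$. With $m_0$ as in Lemma 1,*
$$R_{2m}(\mathcal D,\kappa)=O\left(\frac1\gamma\sqrt{\frac{km_0(k+\ln m)\ln m}{m}}\right).$$

*Proof.* Put $V(K)=\mathbb E\,A(K(x),y)$ and $V^*=\mathbb E\max_aA(a,\kappa_{D(x)})$. Definition 5 gives
$$\gamma\,\mathrm{err}(K)\le V^*-V(K)\le\mathrm{err}(K).$$
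By Hoeffding's inequality, a solver of error above $\varepsilon$ scores at least as well as one of error $0$ with probability at most $e^{-m\gamma^2\varepsilon^2/2}$. A union bound proves (1).

For (2), we may assume $m\ge2s(k+\ln m)$, since the bound is otherwise trivial. Construct $\mathcal F$ from the first $m$ examples, and maximize the score over $\mathcal F$ on the other $m$. The largest deviation of an empirical mean from $V$ has expectation at most $\sqrt{\ln(2|\mathcal F|)/(2m)}$. The expected error is therefore at most
$$\frac1\gamma\left(\frac{4s\ln m+1}{m}+\sqrt{\frac{2\ln\bigl(2(2^km)^s\bigr)}{m}}\right),$$
which has the stated order. □

Part (1) is a counterpart of Theorem 1 of [SM89] in which the learner never tests whether a solver succeeds. If each instance has at most $\ell$ solutions, its proof applies to the uniform rule with $\gamma=1/\ell$, however large $k$ is.

## 5. What to Teach

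We now measure what an arbitrary rule loses.

**Definition 6.** A *mixture* is a distribution $\lambda$ on $\mathcal S$ such that the sets in its support have a common element. Its *message law* is $\kappa\lambda=\sum_S\lambda(S)\kappa_S$.

A *confusion* for $\kappa$ consists of mixtures $\lambda_1,\dots,\lambda_N$ with the same message law, together with probabilities $\pi_1,\dots,\pi_N$. Its *value* is
$$\min_{a\in[k]}\sum_j\pi_j\,\lambda_j(a\notin S).$$
The *residual error* $\rho(\kappa)$ is the supremum of the values of all confusions.

**Definition 7.** A teacher $T$ for $\mathcal D$ *contains* a rule $\kappa$ if, for all $n$ and $\eta>0$, there are distinct instances $x_1,\dots,x_n$ with the following property. Whenever $S_1,\dots,S_n$ have a common element, some $D\in\mathcal D$ satisfies
$$D(x_i)=S_i,\qquad \mathrm{TV}(T(D,x_i),\kappa_{S_i})\le\eta\qquad(i=1,\dots,n).$$

**Lemma 2.** *Let $T$ contain $\kappa$, and let $\lambda_j$ be finitely many mixtures with probabilities $\pi_j$. In the following game, an index $j\sim\pi$ is hidden. A player sees $m$ independent messages from $\kappa\lambda_j$ and names an answer. The player fails if the answer lies outside a fresh set $S\sim\lambda_j$.*

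*Then $R_m(\mathcal D,T)$ is at least the least failure probability $r$ in this game. In particular, $R_m(\mathcal D,T)\ge\rho(\kappa)$ for all $m$.*

*Proof.* Take $x_1,\dots,x_n$ from Definition 7, and let $P$ be uniform on them. Draw $j$, draw $S_1,\dots,S_n$ independently from $\lambda_j$, and take the corresponding $D$. Replacing $T$ by $\kappa$ changes the expected error by at most $m\eta$.

With probability at least $1-m^2/n$, the $m$ training instances and a test instance are all distinct. Given any such instances, the learner is playing the game. Its expected error is thus at least $(1-m^2/n)r-m\eta$. Let $n\to\infty$ and $\eta\to0$.

For a confusion, the messages are independent of $j$, so $r$ is its value. □

**Theorem 2.** *For every rule $\kappa$, the maximum of $R_\infty(\mathcal D,\kappa)$ over all set-learnable classes $\mathcal D$ equals $\rho(\kappa)$.*

*Proof.* The class of problems that have a correct constant solver is set-learnable: output any constant that succeeds on the sample. As a teacher for this class, $\kappa$ contains itself. Lemma 2 gives the lower bound.

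For the upper bound, we predict the message law by multicalibration [HKRR18] and then act on the prediction, as in [GKR+22]. Write $\rho=\rho(\kappa)$ and fix $\eta>0$. For $p\in\Delta([k])$, let $\mathrm{loss}(p,\lambda)$ be the probability that $a\sim p$ lies outside $S\sim\lambda$.

*Claim 1.* There is $\delta\in(0,1]$ such that every $q\in\Delta(M)$ has a $p_q\in\Delta([k])$ with
$$\mathrm{loss}(p_q,\lambda)\le\rho+\eta+\|\kappa\lambda-q\|_1/\delta\quad\text{for all mixtures }\lambda.$$

*Proof.* The mixtures with law $q$ form a finite union of polytopes. Apply the minimax theorem to answers against their vertices. It gives a $p$ whose loss is at most $\rho$ on all these mixtures. If there are none, take any $p$.

The mixtures on which $p$ loses at least $\rho+\eta$ form a compact set. Their laws therefore have distance at least some $\delta_q\in(0,1]$ from $q$. Cover $\Delta(M)$ by finitely many open balls with centers $q$ and radii $\delta_q/2$. Let $\delta$ be the least radius, and give each point the $p$ of a ball containing it. The loss is then below $\rho+\eta$ for laws within distance $\delta$ of that point. For other laws the claim is trivial.

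Put $\alpha=\eta\delta$. By Lemma 1, we obtain a set $\mathcal F$ of bounded size which, with probability at least $1-\eta$, contains a solver of error at most $\alpha$. Partition $\Delta(M)$ into $N$ cells $Z$ of $\ell_1$-diameter at most $\alpha$, and choose $q_Z\in Z$.

*Claim 2.* From a number of examples independent of $D$ and $P$, one can find, with probability at least $1-\eta$, a map $h:X\to\Delta(M)$ such that every $K\in\mathcal F$ satisfies
$$\sum_{Z,b}\bigl\|\mathbb E\bigl[(e_y-h(x))\,\mathbf 1[h(x)\in Z,\ K(x)=b]\bigr]\bigr\|_1\le\alpha.$$

*Proof.* Let $\beta=\alpha/(3Nk|M|)$ and start with any $h$. Consider the boundedly many tests
$$w(x)=\pm e_c\,\mathbf 1[h(x)\in Z,\ K(x)=b]\qquad(c\in M).$$
Use fresh examples to estimate each $\mathbb E\langle w(x),e_y-h(x)\rangle$ within $\beta$. If no estimate exceeds $2\beta$, then all true values are at most $3\beta$, and the claim holds.

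Otherwise take a test whose estimate exceeds $2\beta$. Replace $h$ by the pointwise Euclidean projection of $h+\beta w$ onto $\Delta(M)$, and repeat. Each update lowers $\mathbb E\|e_y-h(x)\|_2^2$ by at least $2\beta^2-\beta^2$. So there are at most $2/\beta^2$ updates, and Hoeffding's inequality bounds the number of examples needed.

The learner answers according to $p_{q_Z}$ when $h(x)\in Z$. Take $K\in\mathcal F$ of error at most $\alpha$. Let $\mu_{Z,b}$ be the probability that $h(x)\in Z$ and $K(x)=b\in D(x)$. Conditioned on this event, $D(x)$ follows a mixture $\lambda_{Z,b}$.

In Claim 2, replacing $h(x)$ by $q_Z$ costs at most $\alpha$, and discarding the failures of $K$ costs at most $2\alpha$. Hence
$$\sum_{Z,b}\mu_{Z,b}\,\|\kappa\lambda_{Z,b}-q_Z\|_1\le4\alpha.$$
By Claim 1, the error is at most $\alpha+\rho+\eta+4\alpha/\delta\le\rho+6\eta$. The two exceptional events add at most $2\eta$, and $\eta$ was arbitrary. □

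**Remark 1.** Let $k=2$, and show answer $1$ whenever it is a solution. Answer $1$ has loss $0$ on all mixtures with law $e_1$. Answer $2$ has loss $0$ on all other mixtures. So this deterministic rule has $\rho=0$.

For distinct answers $a,b$, let $W_{ab}$ be the linear span of the vectors $\kappa_U$ with $a,b\in U$. Call $S$ an *$(a,b)$-set* if $a\in S$ and $b\notin S$.

**Lemma 3.** *If $\kappa_S-\kappa_{S'}\in W_{ab}$ for an $(a,b)$-set $S$ and a $(b,a)$-set $S'$, then $\rho(\kappa)>0$.*

*Proof.* Rearrange the linear relation so that all coefficients are nonnegative, with $\kappa_S$ on one side and $\kappa_{S'}$ on the other. Add $\kappa_{\{a,b\}}$ to both sides. The two sides have equal total weight, since all the vectors are distributions. After normalization they give two mixtures with the same law. No answer belongs to all of $S$, $S'$ and $\{a,b\}$, so equal probabilities give a confusion of positive value. □

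**Proposition 2.** *Let $\kappa$ be a rule with message set $M$.*

*(1) If $\kappa$ is deterministic and $|M|<\binom{k}{\lfloor k/2\rfloor}$, then $\rho(\kappa)\ge1/3$.*

*(2) If $\kappa$ is deterministic, $|M|\ge2$, and $N$ is a positive integer with $4N^3\ln|M|\le k$, then $\rho(\kappa)\ge1-3/N$.*

*(3) If $\rho(\kappa)=0$, then $|M|\ge k$.*

*(4) For $k\ge4$, Lebesgue-almost every rule showing one solution has $\rho>0$. So does the rule showing the smaller of two independent uniform solutions.*

*Proof.* (1) Two distinct sets $S,S'$ of size $\lfloor k/2\rfloor$ have the same message. Choose $a\in S\setminus S'$ and $b\in S'\setminus S$. One mixture gives weight $2/3$ to $S$, the other gives weight $2/3$ to $S'$, and both give weight $1/3$ to $\{a,b\}$. Each of $a,b$ loses $2/3$ on one mixture. Every other answer loses at least $1/3$ on both. Equal probabilities give value at least $1/3$.

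(2) Form a random set $S$ by including each answer independently with probability $1/N$. Let $\varphi(S)$ be its message, with $\varphi(\emptyset)$ arbitrary. Let $q$ be the law of $\varphi(S)$, and $q_b$ its law given $b\in S$. Then
$$\frac1N\sum_b\mathrm{KL}(q_b\|q)\le\sum_bI(\mathbf 1[b\in S];\varphi(S))\le\ln|M|.$$
So at least $k/2\ge N$ answers satisfy $\mathrm{KL}(q_b\|q)\le1/(2N^2)$, and hence $\mathrm{TV}(q_b,q)\le1/(2N)$. Choose distinct such answers $b_1,\dots,b_N$. The function $w=\min_jq_{b_j}$ has total mass $z\ge1-\sum_j\mathrm{TV}(q_{b_j},q)\geq1/2$. Define
$$\lambda_j(U)=\Pr(S=U\mid b_j\in S)\,\frac{w(\varphi(U))}{z\,q_{b_j}(\varphi(U))}$$
on the sets of positive conditional probability.

These are mixtures with the common law $w/z$. The last factor is at most $2$, so $\lambda_j(a\in U)\le2/N$ for $a\ne b_j$. With equal probabilities on the mixtures, every answer succeeds with probability at most $3/N$.

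(3) Write $a\to b$ if no $(a,b)$-set $S$ has $\kappa_S\in W_{ab}$. By Lemma 3, each pair is oriented in at least one direction. Every tournament has a Hamiltonian path, so we may renumber the answers to get $1\to2\to\dots\to k$. The space $W_{j,j+1}$ contains $\kappa_{[j+1]},\dots,\kappa_{[k]}$ but not $\kappa_{[j]}$. Thus $\kappa_{[1]},\dots,\kappa_{[k]}$ are linearly independent in $\mathbb R^M$.

(4) By Lemma 3 for $\{1\}$ and $\{2\}$, it suffices that $e_1,e_2\in W_{12}$. Consider the determinant of $\kappa_{\{1,2\}}$, $\kappa_{[k]}$ and $\kappa_{\{1,2,c\}}$ for $3\le c\le k$. It is a polynomial in the rule, and it is nonzero when these vectors are $e_1$, $e_2$ and $e_c$. It is therefore nonzero almost everywhere.

For the smaller of two solutions, the sets $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,3,4\}$ give multiples of
$$(3,1,0,0),\quad(5,3,1,0),\quad(5,3,0,1),\quad(7,5,3,1).$$
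These are independent, so their span contains $e_1$ and $e_2$. □

The learner of Theorem 2 combines many solvers. A learner that must select one of them needs precisely the hypothesis of Theorem 1.

**Theorem 3.** *For a rule $\kappa$ showing one solution, the following are equivalent.*

*(1) For every finite class $\mathcal K$ of solvers, the class of problems solved everywhere by a member of $\mathcal K$ is learnable from $\kappa$ with outputs in $\mathcal K$.*

*(2) $\kappa$ has a score.*

*Proof.* Theorem 1 shows that (2) implies (1). Assume (1), and fix $a\ne b$.

*Claim.* Let $\lambda$ and $\lambda'$ be mixtures with common elements $a$ and $b$, respectively. If $\kappa\lambda=\kappa\lambda'$, then both are supported on sets containing $a$ and $b$.

*Proof.* By symmetry, suppose $\beta=\lambda(b\notin S)>0$. Split $X$ into infinite parts $X_1,X_2$. Let $K_i$ answer $a$ on $X_i$ and $b$ elsewhere. Let $P$ be uniform on $n$ instances from each part.

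Choose $i$ uniformly. On the support of $P$, draw the solution sets independently, from $\lambda$ in $X_i$ and from $\lambda'$ in the other part. Elsewhere use $[k]$. Then $K_i$ is correct everywhere. If the training and test instances are distinct, the sample says nothing about $i$. As $n\to\infty$, a learner with outputs in $\{K_1,K_2\}$ has expected error at least $\beta/4-o(1)$. This holds for every sample size and contradicts (1).

Consider the vectors $\kappa_S$ for $(a,b)$-sets and $-\kappa_{S'}$ for $(b,a)$-sets. No nontrivial nonnegative combination of them lies in $W_{ab}$, because rearranging such a relation would contradict the claim. Gordan's theorem in $\mathbb R^k/W_{ab}$ gives a functional $\ell_{ab}$ that vanishes on $W_{ab}$, is positive at $\kappa_S$ for $(a,b)$-sets, and is negative there for $(b,a)$-sets.

It remains to combine these pairwise tests into one score. Put $u=\kappa_{[k]}$ and $v_d=\kappa_{[k]\setminus\{d\}}$. Among $u$ and the $v_d$ with $d\ne a$, the functional $\ell_{ac}$ is nonzero only at $v_c$. These $k$ vectors therefore form a basis. The coefficient of $v_c$ in a vector $w$ is $\ell_{ac}(w)/\ell_{ac}(v_c)$. Taking $a\in S$ gives
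$$\kappa_S\in\mathbb Ru+\sum_{d\notin S}s_dv_d\quad\text{for some }s_d>0.\tag{$*$}$$
Taking $a=1$ and $w=v_1$ gives $\sum_d\alpha_dv_d\in\mathbb Ru$, with $\alpha_1=1$ and all $\alpha_d>0$.

Define linear functionals $A_1,\dots,A_k$ by $A_c(u)=0$ and $A_c(v_d)=-\mathbf 1[c=d]/\alpha_d$ for $d\ne1$. The last relation gives $A_c(v_1)=1-\mathbf 1[c=1]$. By $(*)$, the value $A_c(\kappa_S)$ is constant for $c\in S$ and is smaller by $s_c/\alpha_c$ for $c\notin S$. Rescaling $A(c,y)=A_c(e_y)$ gives a score. □

## 6. Teaching with an Answer Book

Proposition 2 does not yet limit general teachers. On the class used for the lower bound in Theorem 2, an answer book could simply display the correct constant. We now build a class on which all such devices fail.

A *matrix* here is finite, and each entry is a symbol or a blank. A *copy* of a matrix is an injective placement of its rows and columns in another matrix that preserves all entries, including blanks. Given a coloring of the nonblank entries, a copy is *homogeneous* if its entries with equal symbols have equal colors.

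The first lemma is a form of the induced Ramsey theorem for bipartite graphs.

**Lemma 4.** *For every matrix $F$ and every $r$, there is a matrix $F^*$ over the same symbols that has a homogeneous copy of $F$ under every $r$-coloring.*

*Proof.* Let $F$ have $n$ columns, $f$ rows and $s$ symbols. Put $t=nr^s$ and $L=ts+1$. The columns of $F^*$ are $[N]$, and its rows are the $L$-subsets $\{z_1<\dots<z_L\}$ of $[N]$. Such a row has the $j$th symbol in column $z_{(i-1)s+j}$, for $i\le t$ and $j\le s$. It is blank elsewhere.

Color each row by the sequence of colors of its nonblank entries. For large $N$, Ramsey's theorem gives a large set $W$ whose $L$-subsets all have the same sequence. Among the $t$ blocks of length $s$ in this sequence, some $n$ blocks $i_1<\dots<i_n$ are equal.

Choose $x_1<\dots<x_n$ in $W$, leaving $L$ elements of $W$ before $x_1$ and in each gap, and $L+f$ after $x_n$. For each row of $F$, choose an $L$-subset of $W$ as follows. If the row has the $j$th symbol in column $c$, put $x_c$ in position $(i_c-1)s+j$. If it is blank there, omit $x_c$. Fill the other positions from the spare elements, using different last elements for different rows. This is a homogeneous copy. □

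Let $B_n$ be the matrix whose rows are all sequences in $\mathcal S^n$ with a common element. It has no blanks. The matrix $B_n^*$ forces homogeneity, but we also need its rows to be easy to learn. We obtain both properties by the partite construction of Nešetřil and Rödl [NR81].

**Lemma 5.** *For every $n$ there are matrices $C$ and $H$, with each row and column of $C$ lying over a row or column of $H$, such that the following hold.*

*(1) Each nonblank entry of $C$ equals the entry of $H$ below it.*

*(2) Suppose two rows of $C$ lie over different rows of $H$. On the columns where both are nonblank, the entries of each row have a common element.*

*(3) Every $n$-coloring of $C$ has a homogeneous copy of $B_n$.*

*Proof.* Let $H=B_n^*$, for $n$ colors. For each copy of $B_n$ in $H$, take a separate copy lying over it. Let $C_0$ be their disjoint union, with blanks between different copies. It satisfies (1) and (2).

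List the positions $(u_1,v_1),\dots,(u_p,v_p)$ of $H$ that belong to some copy of $B_n$. Given $C_{i-1}$, let $F$ be its submatrix on the rows over $u_i$ and the columns over $v_i$. By (1), $F$ has just one symbol. Take $F^*$ for $n$ colors, with its rows over $u_i$ and its columns over $v_i$. Extend each copy of $F$ in $F^*$ to a copy of $C_{i-1}$, using new rows and columns private to that copy. Leave all other entries blank. This is $C_i$, and (1) is preserved.

To check (2), take two rows over different rows of $H$. Let $J$ be the set of columns where both are nonblank. One of the rows does not lie over $u_i$. It is private to one attached copy, and that copy contains $J$. There are two cases.

- Some column of $J$ does not lie over $v_i$. That column is private to the same copy, so the other row also belongs to the copy. Property (2) for $C_{i-1}$ applies.
- All columns of $J$ lie over $v_i$. By (1), each row is constant on $J$, and (2) follows.

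Put $C=C_p$, and color it. By the choice of $F^*$, one attached copy of $C_{p-1}$ has a single color over $(u_p,v_p)$. Continue downward inside this copy. We reach a copy of $C_0$ in which the color of a nonblank entry depends only on the position below it. Color $H$ accordingly, and color its remaining entries arbitrarily. Then $H$ has a homogeneous copy of $B_n$. The part of $C_0$ assigned to that copy proves (3). □

**Theorem 4.** *For every $k$ there is a class $\mathcal U$ with the following properties.*

*(1) With the complete teacher, $R_m\le(1+\ln k)/m$.*

*(2) Every teacher $T$ for $\mathcal U$ contains a rule $\kappa$ with the same message set. If $T$ is an answer book, then $\kappa$ is deterministic. If $T$ shows one solution, so does $\kappa$.*

*Proof.* Identify $X$ with the disjoint union of the columns of the matrices $C$ of Lemma 5, for $n=1,2,\dots$. Each row defines a problem, with solution set $[k]$ at blank entries and outside its own matrix. Let $\mathcal U$ consist of these problems.

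(1) The learner maintains the intersection $I$ of the solution sets seen so far, starting with $[k]$. While $I\ne\emptyset$, it answers with a uniform element of $I$. On an example with solution set $S$, it fails with probability
$$\frac{|I\setminus S|}{|I|}\le\sum_{j=|I\cap S|+1}^{|I|}\frac1j.$$
These probabilities add up to at most $1+\ln k$.

Suppose that $I$ becomes empty. The observed sets other than $[k]$ are nonblank entries, and they have no common element. By Lemma 5(2), all rows consistent with the examples lie over the same row of the same $H$. The learner now answers from that row of $H$ where it is nonblank, and arbitrarily elsewhere. By Lemma 5(1), it never fails again.

Output the solver held after $i$ examples, for $i$ uniform in $\{0,\dots,m-1\}$. Its expected error is at most $(1+\ln k)/m$.

(2) Partition $\Delta(M)$ into at most $n$ cells whose diameters tend to $0$ with $n$. Color each nonblank entry of the $n$th matrix by the cell containing $T(D,x)$, and take a homogeneous copy of $B_n$. Let $\kappa^{(n)}_S$ be the value of $T$ at one entry of this copy with symbol $S$.

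A subsequence of the rules $\kappa^{(n)}$ converges to a rule $\kappa$. Since $B_n$ contains every smaller $B_{n'}$, the teacher contains $\kappa$. Being a point mass and being supported on $S$ are closed conditions, so both pass to the limit. □

By Theorem 2 and Lemma 2, the limiting error of any teacher on $\mathcal U$ is matched by a single rule on all set-learnable classes at once. The main result follows.

**Theorem 5.** *Let $T$ be any teacher for $\mathcal U$, with message set $M$.*

*(1) If $T$ is an answer book and $|M|<\binom{k}{\lfloor k/2\rfloor}$, then $R_m(\mathcal U,T)\ge1/3$ for all $m$.*

*(2) If $T$ is an answer book with messages of $t\ge1$ bits, then $R_m(\mathcal U,T)\ge1-O((t/k)^{1/3})$ for all $m$.*

*(3) If $|M|<k$, then $\mathcal U$ is not learnable from $T$.*

*(4) If $k\ge4$ and $T$ shows one solution, then $R_m(\mathcal U,T)\ge c/\sqrt m$ for all $m\geq1$, where $c>0$ depends on $T$.*

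*The uniform rule uses $k$ messages and, for fixed $k$, achieves $R_m=O(\ln m/\sqrt m)$.*

*Proof.* Let $T$ contain $\kappa$ as in Theorem 4. Parts (1)–(3) follow from Lemma 2 and Proposition 2. The last assertion is Theorem 1.

For (4), note that $k<\binom{k}{\lfloor k/2\rfloor}$. If $\kappa$ is deterministic, Proposition 2(1) and Lemma 2 apply. Otherwise some $\kappa_S$ gives probability at least $\theta>0$ to each of two answers $a,b\in S$.

Put $\varepsilon=\sqrt{\theta/(8m)}$. Let $\lambda_a$ give weight $1-\varepsilon$ to $S$ and weight $\varepsilon$ to $\{a\}$. Define $\lambda_b$ in the same way. Then
$$\mathrm{KL}(\kappa\lambda_a\|\kappa\lambda_b)\le\chi^2(\kappa\lambda_a\|\kappa\lambda_b)\le4\varepsilon^2/\theta.$$
By Pinsker's inequality, the two laws of $m$ messages have total variation distance at most $1/2$. Every answer loses at least $\varepsilon$ on one of the two mixtures. With equal probabilities, the game of Lemma 2 therefore has failure probability at least $\varepsilon/4$. □

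**Remark 2.** A list of $o(k)$ solutions can be encoded in $o(k)$ bits. So a book that prints $o(k)$ solutions per instance, chosen in any way, leaves error $1-o(1)$ on $\mathcal U$.

**Remark 3.** The matrices of Lemma 5 are enormous, and some growth is necessary. Fix a set-learnable class and restrict it to $n$ instances. The vote in Lemma 1 gives $e^{O(\ln^2n)}$ solvers, including a correct one for each problem. A book that follows this solver teaches with $O(\ln^2n/\varepsilon)$ examples.

The failure of answer books appears on small domains too, if a simple solver is promised only on the support of $P$. Under this promise Theorem 1(1) still applies. Let $\rho_M$ be the least residual error of a deterministic rule with message set $M$. Proposition 2(1) and (2) bound it from below.

**Theorem 6.** *Given $k$, $M$ and $\eta>0$, there is $c>0$ with the following property. Let $X_0$ be a set of $n$ instances, and let $T$ be an answer book with message set $M$ for the class of all problems. For every learner using $m$ examples, where $1\le m\le c\sqrt n$, there are $D$ and a distribution $P$ on $X_0$ such that a constant solver has error $0$ and the learner has expected error at least $\rho_M-\eta$.*

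*Proof.* We replace Ramsey's theorem by the conditioning argument of [RT12]. Put
$$g=\ln(|\mathcal S||M|),\qquad\beta=\frac1{2|\mathcal S||M|},\qquad\theta=\frac1{2|M|^{|\mathcal S|}},$$
$$L=\left\lceil\frac{3(m+1)}{\eta\beta\theta}\right\rceil,\qquad\delta=\frac{Lg}{\sqrt n}.$$
Choose $c$ so that $\sqrt\delta\le\eta/3$ and $\sqrt{2\delta}\le1/(2|\mathcal S|)$.

Draw the sets $D(x)$ for $x\in X_0$ independently and uniformly, and use $[k]$ elsewhere. Put $Z_x=(D(x),T(D,x))$, identifying a point mass with its message. Let $x_1,x_2,\dots$ be independent uniform elements of $X_0$, and put $W_i=(x_i,Z_{x_i})$.

The sequence $(W_i)$ is exchangeable. So the conditional entropy $h_i$ of $W_{i+1}$ given $W_1,\dots,W_i$ is nonincreasing, and it lies in $[\ln n,\ln n+g]$. Hence some $i\le L\sqrt n$ has $h_i-h_{i+L}\le g/\sqrt n$. Let $\omega=(W_1,\dots,W_i)$, and let $\mu_\omega$ be the law of $W_{i+1}$ given $\omega$. Each of the following has expectation at most $\delta$.

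- The divergence of the conditional law of $(W_{i+1},\dots,W_{i+L})$ from $\mu_\omega^{\otimes L}$. Its expectation is $\sum_{l=0}^{L-1}(h_i-h_{i+l})$.
- The average over $x\in X_0$ of the divergence of the conditional law of $D(x)$ from the uniform law. Its expectation is at most $I(D;\omega)/n\le ig/n$.

Fix $\omega$ for which their sum is at most $2\delta$, and condition on it from now on. By Markov's and Pinsker's inequalities, for at least half of the instances every set $S$ has probability at least $1/(2|\mathcal S|)$. For such an $x$, choose a message $\varphi_x(S)$ for each $S$ with
$$\Pr\bigl(Z_x=(S,\varphi_x(S))\bigr)\ge\beta.$$
One map $\varphi$ is shared by a set $X'$ of at least $\theta n$ instances. Take a confusion $(\lambda_j,\pi_j)$ for the rule $\varphi$ with value at least $\rho_M-\eta/3$.

Draw $j\sim\pi$ independently of $D$. If $x\in X'$ and $Z_x=(S,\varphi(S))$, accept a draw of $x$ with probability
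$$\frac{\beta\lambda_j(S)}{\Pr(Z_x=(S,\varphi(S)))}.$$
Reject all other draws. Given $j$ and $D$, let $P$ be the law of an accepted instance, or any point mass if acceptance is impossible. A constant solver has error $0$ under $P$.

Let $E$ be the event that at least $m+1$ of $W_{i+1},\dots,W_{i+L}$ are accepted and that the learner, trained on the first $m$ of these, fails on the next. Its probability is at most the expected error, averaged over $j$ and $D$.

Under independent draws from $\mu_\omega$, each draw is accepted with probability at least $\beta\theta$. Given $j$, an accepted draw consists of a uniform instance of $X'$, an independent set $S\sim\lambda_j$, and the message $\varphi(S)$. The learner then fails with probability at least the value of the confusion. By Markov's inequality, more than $L$ draws are needed with probability at most $\eta/3$. So $E$ has probability at least $\rho_M-2\eta/3$ under $\mu_\omega^{\otimes L}$. Passing to the true law costs at most $\sqrt\delta\le\eta/3$. □

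For fixed $k\ge4$ and instances of $d$ bits, a book that shows one solution therefore needs $\Omega(2^{d/2})$ examples to reach error $1/4$ under this promise. Uniformly random solutions need $O(k^2\ln k)$.

## 7. Conclusion

A teacher who does not know which instances will matter should choose solutions at random. One random solution preserves learnability, whereas a fixed answer book may need almost as many bits as the complete solution set. The manner of randomization also matters, and Theorems 2 and 3 say exactly which rules work.

Our bounds concern sample size, not running time, and they assume finitely many candidates. The lower bounds do not apply to teachers who know $P$ or remember earlier examples. It remains open which rules also preserve learnability in polynomial time.

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, *Proceedings of FOCS*, 2021.

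[BGG16] J. Blanchet, G. Gallego and V. Goyal, A Markov chain approximation to choice modeling, *Operations Research*, **64** (4), 886–905, 2016.

[CCD21] L. Chan, A. Critch and A. Dragan, Human irrationality: both bad and good for reward inference, arXiv:2111.06956, 2021.

[DMY16] O. David, S. Moran and A. Yehudayoff, Supervised learning through the lens of compression, *Proceedings of NIPS*, 2016.

[GKR+22] P. Gopalan, A.T. Kalai, O. Reingold, V. Sharan and U. Wieder, Omnipredictors, *Proceedings of ITCS*, 2022.

[HKLM22] M. Hopkins, D. Kane, S. Lovett and G. Mahajan, Realizable learning is all you need, *Proceedings of COLT*, 2022.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, *Proceedings of ICML*, 2018.

[HMP+26] S. Hanneke, F. Mansouri, A.F. Pour, A. Shaeiri and K. Wang, PAC learning with multiple correct answers, arXiv:2611.05133, 2026.

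[JLB+25] N. Joshi, G. Li, S. Bhandari, S.P. Kasiviswanathan, C. Ma and N. Srebro, Learning to answer from correct demonstrations, arXiv:2510.15464, 2025.

[LS09] N. Lambert and Y. Shoham, Eliciting truthful answers to multiple-choice questions, *Proceedings of the ACM Conference on Electronic Commerce*, 2009.

[MRRK19] A.K. Menon, A.S. Rawat, S. Reddi and S. Kumar, Multilabel reductions: what is my loss optimising?, *Proceedings of NeurIPS*, 2019.

[Nat89] B.K. Natarajan, On learning from exercises, *Proceedings of COLT*, 72–87, 1989.

[NR81] J. Nešetřil and V. Rödl, Simple proof of the existence of restricted Ramsey graphs by means of a partite construction, *Combinatorica*, **1** (2), 199–202, 1981.

[PMB26] A.F. Pour, F. Mansouri and S. Ben-David, Learning with multiple correct answers: regret bounds under different feedback models, arXiv:2602.09402, 2026.

[RT12] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proceedings of SODA*, 2012.

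[SM89] A. Shinohara and S. Miyano, A foundation of algorithmic teaching, Technical Report RIFIS-TR-CS-22, Kyushu University, 1989.
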